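# Deep neural approximations with explicit dimension dependence in regular discounted stochastic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Discounted cost; Closed-loop control; Deep sigmoidal networks; Curse of dimensionality; Multilevel Monte Carlo

**Abstract.** The size of sigmoidal networks providing near-optimal stationary closed-loop control is estimated for discounted problems with bounded costs and compact convex state and control sets. The disturbances are assumed to smooth the effect of the control through a mechanism computed by a small circuit. The minimization in Bellman's equation is assumed to satisfy a condition of strong-convexity type, with a Lipschitz gradient. It is shown that if the data can be approximated within $\delta$ using $S\delta^{-p}$ parameters, $p\ge2$, then a deep network with $S\,d\,\varepsilon^{-p/2-o(1)}$ parameters, up to logarithmic factors, loses at most $\varepsilon$ from every initial state. Here $d$ is the number of state variables. The exponent is the same for all discount factors, and the hidden constant depends only on $p$, a conditioning bound, and the number of controls. If the convexity-type condition holds for all finite horizons too, then at fixed accuracy and conditioning the size is also polynomial in the number of controls. For piecewise polynomial sigmoids and $\varepsilon^{-o(1)}$ layers, the exponent $p/2$ cannot be lowered.

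## 1. Introduction

In a discounted infinite-horizon stochastic optimal control problem, a decision maker observes the state of a randomly perturbed system and chooses controls so as to minimize an expected sum of discounted costs. Under mild conditions one stationary closed-loop control function is optimal from all initial states. It is rarely available explicitly, and tabulating it takes memory exponential in the number $d$ of state variables. This motivates its replacement by a neural network.

Gnecco and Sanguineti (2018, Theorems 5.2 and 5.3) justified this replacement for a family of such problems. Following Blume et al. (1982), they proved high-order smoothness of the optimal control function, and then applied an error bound for sigmoidal networks. Bounds of this type (Barron, 1992, 1993) give accuracy $\delta$ with $C^2\delta^{-2}$ units. Deriving them from smoothness takes a number of derivatives proportional to $d$. Moreover, $C$ is a norm of the unknown solution, and smoothness alone does not prevent it from growing exponentially with $d$.

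Our aim is to bound the whole network size, constants included, in terms of the complexity of the data and of low-order conditioning bounds. We assume smoothing disturbances and a nondegenerate minimum in Bellman's equation (Assumption 3.1). Under this assumption, the contributions are the following.

(a) An estimator of the optimal cost-to-go function with bias $b$ yields a control function with loss $O(b^2)$, even when control constraints are active (Theorems 3.1 and 3.2).

(b) Conversely, a hierarchy of suboptimal control functions yields an inexpensive estimator of the optimal cost-to-go function. No stability of the dynamics is required (Theorem 3.3).

(c) The assumptions are verified, with conditioning independent of all dimensions, for a nonlinear family with limited control gain and for a convex family (Proposition 4.1).

(d) If the data can be approximated within $\delta$ using $S\delta^{-p}$ parameters, $p\ge 2$, then, for fixed conditioning and number of controls, $S\,d\,\varepsilon^{-p/2-o(1)}$ parameters suffice, up to logarithms, for a uniform loss $\varepsilon$ (Theorem 5.2). The exponent is optimal for piecewise polynomial sigmoids and subpolynomial depth (Theorem 5.3).

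In particular, for data in Barron's class the loss with $n$ parameters is $n^{-1+o(1)}$, with explicit dependence on $d$, although the optimal control function need not be differentiable. The price is that the networks are deep and that the state equation must have the form in Assumption 3.1(ii). We make no claim about networks with one hidden layer.

Among later works, the closest is Jentzen et al. (2025), which builds on Beck et al. (2025). For a finite control set and Lipschitz dynamics, it approximates the $Q$-function in $L^2$ by networks of size $cd^c\varepsilon^{-c}$, with an unspecified $c$. It needs neither smoothing nor convexity. We treat continuous controls, obtain the control function itself, bound its loss at every state, and identify the exponent. He et al. (2026) obtain a loss of order $N^{-1/2}$ with $N$ random features over a finite horizon, under a Fourier condition on the benchmark policy. Gonon (2022) treats optimal stopping. In continuous time, Barron regularity is derived by Feng and Lu (2025) for large discount rates and by Ji and Wang (2026) for finite horizons.

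A related literature counts the simulations needed to estimate a value at one state. See Kearns et al. (2002), Grill et al. (2019) and Meunier et al. (2025), the last two for entropy-regularized problems; Şen et al. (2026) for a fixed number of stages; and the preprints arXiv:2612.24076 and arXiv:2612.32437.

Several of our tools are borrowed. The squaring of errors reflects the Newton-like character of policy iteration (Puterman and Brumelle, 1979), and a recursion that squares the accuracy appears in Grill et al. (2019). We use likelihood-ratio derivatives (Glynn, 1990), the performance-difference identity (Kakade and Langford, 2002), and randomized multilevel sampling (Giles, 2008; Rhee and Glynn, 2015). As in Jentzen et al. (2025), a network is obtained by freezing a Monte Carlo scheme. The step that keeps the exponent from deteriorating is Theorem 3.3, which refines the control functions and the data in one hierarchy.

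Section 2 states the problem and defines the approximating families. Section 3 relates errors in cost-to-go functions to errors in control functions. Section 4 gives the examples, Section 5 the bounds on network size, and Section 6 a discussion. Proofs are in Appendix A, and two technical lemmas in Appendix B.

## 2. Discounted infinite-horizon stochastic optimal control

Let $X\subset\mathbb R^d$ and $U\subset\mathbb R^m$ be compact. The state evolves according to

$$x_{t+1}=f(x_t,u_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where the $\xi_t$ are independent copies of a random vector $\xi\in\Xi$. The map $f:X\times U\times\Xi\to X$ is Borel, and continuous in $(x,u)$. The stage cost $h(x,u)$ is continuous; a cost depending on $\xi$ is replaced by its mean. The discount factor is $\beta\in(0,1)$. A continuous function $g:X\to U$ is called admissible, and its cost-to-go function is

$$J^g(x):=\mathbb E\Big\{\sum_{t\ge0}\beta^th(x_t,g(x_t))\ \Big|\ x_0=x\Big\}.$$

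**Problem SOCP$_\infty$.** Find an admissible $g^\circ$ attaining $J^\circ(x):=\inf_gJ^g(x)$ at every $x\in X$.

For continuous $J:X\to\mathbb R$, put

$$Q_J(x,u):=h(x,u)+\beta\,\mathbb EJ(f(x,u,\xi)),\qquad TJ(x):=\min_{u\in U}Q_J(x,u),\qquad A_J:=Q_J-TJ.$$

The operator $T$ is a $\beta$-contraction in the supremum norm. Under the assumptions below, the minimizer associated with its fixed point is unique, hence continuous. The fixed point is then $J^\circ$ and the minimizer is $g^\circ$ (Bertsekas, 2012). We write $Q^\circ,A^\circ$ for $Q_{J^\circ},A_{J^\circ}$, and $J_t:=T^t0$. The *loss in performance* of $g$ is $\sup_X(J^g-J^\circ)$.

Fix a continuous $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, which is $C^2$ and not affine on some open interval. The logistic function is an example. A *$\sigma$-network* is an acyclic network in which each hidden unit applies $\sigma$ to an affine function of some inputs and earlier units, and each output is such an affine function. Its parameters are the biases and the weights of the connections present. Their magnitude is unrestricted.

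The constructions use a more flexible object. A *circuit* is an acyclic graph whose gates compute an affine function, a product of two numbers, a positive part, or $\sigma$. Its size counts inputs, outputs, gates and edges. Its depth is the length of a longest path. Clipping, and the minimum or maximum of two numbers, have constant size. A *random circuit* $C$ has a random graph and random coefficients. We write $\operatorname{size}C$ for its expected size and $\operatorname{depth}C$ for an almost sure bound on its depth.

We denote by $|\cdot|$ the Euclidean or operator norm, and put $\|Y\|_2:=(\mathbb E|Y|^2)^{1/2}$. For random circuits we use the following terms.

- $C$ is *$\delta$-accurate* for $\varphi$ if $\|C(z)-\varphi(z)\|_2\le\delta$ at every point $z$ of the domain of $\varphi$.
- $V$ is a *$(b,v)$-estimator* of $J$, where $v\ge1$, if $|\mathbb EV(x)-J(x)|\le b$ and $\mathbb EV(x)^2\le v$ for all $x\in X$.
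- $G$ has *gap at most $\alpha$* for $J$ if it maps $X$ into $U$ and $\mathbb EA_J(x,G(x))\le\alpha$ for all $x\in X$.

Throughout, $\log$ has base 2. The letter $c$ denotes positive constants that depend only on the exponent $p$ below and may change from line to line.

## 3. Errors in cost-to-go functions and in closed-loop control functions

Fix a conditioning bound $\kappa\ge\max\{2,(1-\beta)^{-1}\}$. A continuous $J:X\to[0,(1-\beta)^{-1}]$ is called *regular* if, for every $x$, the function $Q=Q_J(x,\cdot)$ is $C^1$ and has a minimizer $u^*$ on $U$ such that, for all $u\in U$,

$$\langle\nabla Q(u)-\nabla Q(u^*),u-u^*\rangle\ge\kappa^{-1}|u-u^*|^2,\qquad|\nabla Q(u)-\nabla Q(u^*)|\le\kappa|u-u^*|.\tag{2}$$

This holds if $Q$ is $\kappa^{-1}$-strongly convex with a $\kappa$-Lipschitz gradient. The point $u^*$ may lie on the boundary of $U$.

**Assumption 3.1.** There are $p\ge2$, $\Lambda\ge2$, $S\ge1$ and $D\in[1,\infty]$ with the following properties.

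(i) $X$ and $U$ are convex, $\operatorname{diam}U\le\kappa$, and $0\le h\le1$. The set $X\times U$ contains a ball of radius $1/\Lambda$ and lies in the concentric ball of radius $\Lambda$. The Euclidean projection $\Pi$ onto $U$ is a circuit of size at most $S$ and depth at most $D$.

(ii) $f(x,u,\xi)=\Psi(x,F(x,u),\xi)$, where $F:X\times U\to\Theta$ is continuous, $\Theta\subseteq\mathbb R^q$ is open and convex, and $\Psi:X\times\Theta\times\Xi\to X$. The functions $h,F$ are $C^1$ in $u$, with $|\nabla_uh|\le\kappa$ and $|\nabla_uF|\le\kappa$.

(iii) There is a score $s(x,\theta,\xi)\in\mathbb R^q$ with $\|\langle w,s(x,\theta,\xi)\rangle\|_2\le\kappa|w|$ for all $x,\theta,w$, such that the following holds. For every bounded Borel $\varphi$, the function $P\varphi(x,\theta):=\mathbb E\varphi(\Psi(x,\theta,\xi))$ is differentiable in $\theta$, with

$$\nabla_\theta P\varphi(x,\theta)=\mathbb E\{\varphi(\Psi(x,\theta,\xi))\,s(x,\theta,\xi)\},\tag{3}$$

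and this gradient is $\kappa\|\varphi\|_\infty$-Lipschitz in $\theta$.

(iv) The map $(x,\theta)\mapsto(\Psi,s)(x,\theta,\xi)$ is a random circuit, with randomness $\xi$, of size at most $S$ and depth at most $D$. For each $\delta\in(0,1]$ there is a random *data circuit*, of size at most $S\delta^{-p}$ and depth at most $D\log(2/\delta)$. Its outputs $\tilde h,\tilde F,\tilde h',\tilde F'$ are $\delta$-accurate for $h,F,\nabla_uh,\nabla_uF$, respectively, and $\tilde F\in\Theta$.

(v) The fixed point $J^\circ$ of $T$ is regular, and $\nabla_uQ^\circ$ is $\Lambda$-Lipschitz on $X\times U$.

Item (iii) concerns only the parameter $\theta$, so the disturbance may be degenerate in the state space. For additive disturbances the score depends on $\xi$ alone, and is a constant of the circuit. The number $\Lambda$ will enter only through its logarithm. The number $D$ will enter only the bounds on depth, so $D=\infty$ is allowed.

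The next assumption is optional. It improves the dependence on $m$.

**Assumption 3.2.** All the functions $J_t$, $t\ge0$, are regular.

Assumption 3.1 is in force in the rest of this section. The first estimate is standard.

**Theorem 3.1.** *For every admissible $g$ and every $x\in X$,*

$$\frac{|g(x)-g^\circ(x)|^2}{2\kappa}\le A^\circ(x,g(x))\le J^g(x)-J^\circ(x)\le\kappa\sup_{y\in X}A^\circ(y,g(y)).$$

The second passes from cost-to-go functions to control functions.

**Theorem 3.2.** *Let $J$ be regular, let $V$ be a $(b,v)$-estimator of $J$, and let $\delta,\gamma,\alpha\in(0,1]$.*

*(i) If $b\le\delta$, there is a random circuit $\Gamma$ that is $\kappa^5\delta$-accurate for $\nabla_uQ_J$, with*

$$\operatorname{size}\Gamma\le cmv\,(\delta^{-2}\operatorname{size}V+S\delta^{-p}),\qquad\operatorname{depth}\Gamma\le\operatorname{depth}V+cD\log(2/\delta).$$

*(ii) If $\Gamma$ is $\gamma$-accurate for $\nabla_uQ_J$, there is $G$ with gap at most $\kappa^8\gamma^2$ for $J$, and*

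$$\operatorname{size}G\le\kappa^c\log(2/\gamma)(\operatorname{size}\Gamma+S),\qquad\operatorname{depth}G\le\kappa^c\log(2/\gamma)(\operatorname{depth}\Gamma+D).$$

*If $\Gamma$ is deterministic, so is $G$.*

*(iii) If $b\le\kappa^{-9}\sqrt\alpha$, there is $G$ with gap at most $\alpha$ for $J$, and*

$$\operatorname{size}G\le\kappa^cmv\log(2/\alpha)\,(\alpha^{-1}\operatorname{size}V+S\alpha^{-p/2}),\qquad\operatorname{depth}G\le\kappa^c\log^2(2/\alpha)(\operatorname{depth}V+D).$$

The third goes in the opposite direction.

**Theorem 3.3.** *Let $k\ge1$ be an integer, $M\ge S$ and $R\ge D$. Suppose that, for $j=0,\dots,k$, the random circuit $G_j$ has gap at most $2^{-j}$ for $J^\circ$, size at most $M2^{jp/2}$ and depth at most $R$. Then $J^\circ$ has a $(\kappa^42^{-k},\kappa^{20}k^2)$-estimator $V$ with*

$$\operatorname{size}V\le\kappa^ck^3M\,2^{k(p-2)},\qquad\operatorname{depth}V\le\kappa^ck^2R.$$

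For $p=2$, the bias decreases exponentially in $k$, while the expected size and the second moment grow only polynomially. Alternating Theorems 3.2 and 3.3 therefore nearly doubles the number of correct digits at a small multiplicative cost.

## 4. Examples satisfying the assumptions

Let $X=[-1,1]^d$ and $U=[-m^{-1/2},m^{-1/2}]^m$. Consider

$$x_{t+1}=\operatorname{clip}(f_0(x_t)+Bu_t+\xi_t),\qquad h(x,u)=\tfrac12\big(h_0(x)+|u|^2\big),\tag{4}$$

where $\operatorname{clip}$ projects each coordinate onto $[-1,1]$. The coordinates of $\xi$ are independent, with density $\rho(t)$ proportional to $(1-4t^2)_+^4$. Let $|B|\le1$, let $f_0$ be $\Lambda_0$-Lipschitz, and let $h_0:X\to[0,1]$ be continuous. Suppose that, for all $\delta\in(0,1]$, the functions $f_0,h_0$ have $\delta$-accurate random circuits of size at most $S_0\delta^{-p}$.

**Proposition 4.1.** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that either*

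*(a) $c_0\beta|B|^2\le(1-\beta)/2$, or*

*(b) $f_0$ is affine, $h_0$ is convex, and $f_0(X)+BU\subseteq[-\frac12,\frac12]^d$.*

*Then (4) satisfies Assumptions 3.1 and 3.2 with*

$$\kappa=\frac{2c_0}{1-\beta},\qquad S=c(S_0+dm),\qquad\Lambda=\kappa(\Lambda_0+d+m),\qquad D=\infty.$$

In case (a), $f_0$ may be nonsmooth and expanding, and $h_0$ may be nonconvex. In case (b), no relation between $\beta$ and $B$ is imposed.

**Remark 4.1.** The condition on $f_0,h_0$ holds with $p=2$ if they are circuits themselves. It also holds if they are uniform limits of sums $\sum_ia_i\sigma(\langle w_i,x\rangle+b_i)$ with $\sum_i|a_i|\le C$. Indeed, sampling $N$ terms with probabilities proportional to $|a_i|$ gives a root mean square error at most $C\|\sigma\|_\infty N^{-1/2}$. Hence $S_0\le cd(1+C^2\|\sigma\|_\infty^2)$. This covers the Fourier class of Barron (1992, 1993). Here $C$ is a norm of the data, rather than of the solution.

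## 5. Neural approximation of the optimal stationary closed-loop control function

We first convert pointwise mean square estimates into one network that performs well at all states.

**Theorem 5.1.** *Let Assumption 3.1(i),(v) hold. Let $\varepsilon\in(0,1]$ and $\lambda:=\log(2\Lambda(d+m)/\varepsilon)$. If $\Gamma$ is $\kappa^{-9}\sqrt\varepsilon$-accurate for $\nabla_uQ^\circ$, then there is an admissible $\sigma$-network $\tilde g$ with $\sup_xA^\circ(x,\tilde g(x))\le\varepsilon/\kappa$. It has at most $\kappa^c(d+m)\lambda^4(\operatorname{size}\Gamma+S)$ parameters and at most $\kappa^c\lambda^3(\operatorname{depth}\Gamma+D)$ layers.*

The following is the main result.

**Theorem 5.2.** *Let Assumption 3.1 hold. For $\varepsilon\in(0,1]$, put $\ell:=\log(4/\varepsilon)$ and*

$$E:=K\,(\kappa m\ell)^{c\log\ell}\log^4(d\Lambda),\qquad K:=\begin{cases}(\kappa m)^{c\log\kappa/(1-\beta)}&\text{under Assumption 3.2},\\ \kappa^{cm\log\kappa/(1-\beta)}&\text{otherwise},\end{cases}$$

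*where $c$ depends only on $p$. There is an admissible $\sigma$-network $\tilde g$ with at most*

$$E\,S\,d\,\varepsilon^{-p/2}\tag{5}$$

*parameters and at most $ED$ layers, such that*

$$\sup_{x\in X}\big(J^{\tilde g}(x)-J^\circ(x)\big)\le\varepsilon,\qquad\sup_{x\in X}|\tilde g(x)-g^\circ(x)|\le\sqrt{2\varepsilon}.$$

Since $\log^2\ell=o(\ell)$, for every $\eta>0$ the bound (5) is at most

$$C(p,\kappa,m,\eta)\;S\,d\log^4(d\Lambda)\;\varepsilon^{-p/2-\eta}.$$

Thus $g^\circ$ is approximated uniformly within $\delta$ with exponent $p+\eta$, which is essentially the exponent of the data. Under Assumption 3.2, for fixed $p,\kappa,\varepsilon$, the bound is polynomial in $d,m,S$ and $\log\Lambda$ jointly. This applies to both families in Proposition 4.1.

**Theorem 5.3.** *Let $\sigma$ be, in addition, piecewise polynomial with finitely many pieces. Fix $\beta\in(0,1)$ and $p\ge2$. There is $C=C(\sigma,\beta,p)$ such that, for all sufficiently small $\varepsilon$, some problem has the following properties.*

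*(i) It satisfies Assumptions 3.1 and 3.2 with $m=1$, $\kappa\le C$ and $d,S,D,\Lambda\le C\log(1/\varepsilon)$.*

*(ii) Every admissible $\sigma$-network with $n$ parameters, $L$ layers and loss at most $\varepsilon$ satisfies*

$$nL^2\ge\frac{\varepsilon^{-p/2}}{C\log^2(1/\varepsilon)}.$$

*For $p=2$, the problem can be chosen so that its data are computed exactly by a circuit of size at most $S$.*

On these problems Theorem 5.2 gives $n\le\varepsilon^{-p/2-o(1)}$ and $L\le\varepsilon^{-o(1)}$. The two bounds therefore have the same exponent. The last statement shows that, at such depths, even exactly representable data do not allow an exponent below 1.

## 6. Discussion

For regular problems with smoothing disturbances, the infinite horizon does not change the approximation exponent. The discount factor affects the conditioning and the cost of reaching a fixed initial accuracy. From there, $O(\log\log(1/\varepsilon))$ rounds of improvement suffice. The factor $d$ in (5) is paid only once, because all intermediate estimates are pointwise and uniformity is obtained at the end.

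The results concern existence of networks, and do not address training or the magnitude of the weights. If $\kappa$ grows polynomially with $d$, for instance after rescaling an extensive cost, the bound for fixed $\beta$ and $m$ is only quasi-polynomial in $d$. We leave open whether the factor $m^{c\log\ell}$ can be replaced by a fixed power of $m$, and whether Theorem 5.3 holds for the logistic function with unrestricted weights.

## Appendix A. Proofs

Each use of a random circuit or of $\xi$ is a fresh independent copy, unless stated otherwise. Pointwise estimates can therefore be applied conditionally on random inputs, and expected sizes add under composition. We clip $\tilde h$ to $[0,1]$, which does not increase its error. Taking $\delta=1$ in Assumption 3.1(iv) shows that $d+m\le S$ and $qm\le S$.

By (3), $|\nabla_\theta P\varphi|\le\kappa\|\varphi\|_\infty$. Hence, for $0\le J\le\kappa$ and a $\delta$-accurate data circuit,

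$$\big|\mathbb E\{\tilde h(x,u)+\beta PJ(x,\tilde F(x,u))\}-Q_J(x,u)\big|\le(1+\kappa^2)\delta.\tag{A.1}$$

For regular $J$, integrating (2) along a segment gives

$$\frac{|u-u^*|^2}{2\kappa}\le A_J(x,u)-\langle\nabla Q(u^*),u-u^*\rangle\le\frac\kappa2|u-u^*|^2.\tag{A.2}$$

The inner product is nonnegative, because $u^*$ minimizes $Q$ on the convex set $U$.

### Proof of Theorem 3.1

The first inequality follows from (A.2). Bellman's equation gives

$$(J^g-J^\circ)(x)=A^\circ(x,g(x))+\beta\,\mathbb E(J^g-J^\circ)(f(x,g(x),\xi)).$$

Iterating, $J^g(x)-J^\circ(x)=\mathbb E\sum_t\beta^tA^\circ(x_t,g(x_t))$. Since $A^\circ\ge0$ and $\sum_t\beta^t\le\kappa$, the other two inequalities follow. ∎

### Proof of Theorem 3.2

(i) Evaluate one $\delta$-accurate data circuit at $(x,u)$. With $N=\lceil mv\delta^{-2}\rceil$, put

$$\Gamma:=\tilde h'+\frac\beta N\,\tilde F'^{\top}\sum_{i=1}^NV_i(\Psi(x,\tilde F,\xi_i))\,s(x,\tilde F,\xi_i).$$

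The bounds on size and depth follow by counting. Let $\bar V:=\mathbb EV$, so that $\|\bar V\|_\infty\le2\kappa$.

Conditionally on the data circuit, the mean of $\Gamma$ is $\tilde h'+\beta\tilde F'^\top\nabla_\theta P\bar V(x,\tilde F)$, by (3). Applying the score bound to the $m$ columns of $\tilde F'$ shows that the conditional variance is at most $mv\kappa^2|\tilde F'|^2/N$. The fluctuation thus has $\|\cdot\|_2$-norm at most $\kappa(\kappa+1)\delta\le2\kappa^2\delta$.

For the conditional mean, write $F'=\nabla_uF$ and omit $x$. Then

$$\begin{aligned}\tilde F'^\top\nabla P\bar V(\tilde F)-F'^\top\nabla PJ(F)={}&(\tilde F'-F')^\top\nabla P\bar V(\tilde F)+F'^\top\nabla P(\bar V-J)(\tilde F)\\&+F'^\top\big(\nabla PJ(\tilde F)-\nabla PJ(F)\big).\end{aligned}$$

The three terms have norms at most $2\kappa^2\delta$, $\kappa^2\delta$ and $\kappa^3\delta$. Including the error of $\tilde h'$, the total is at most $(1+5\kappa^2+\kappa^3)\delta\le\kappa^5\delta$.

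(ii) Fix $u_0\in U$, put $\eta=\kappa^{-3}$, and iterate $u_{i+1}=\Pi(u_i-\eta\Gamma_i(x,u_i))$. We have $u^*=\Pi(u^*-\eta\nabla Q(u^*))$. By (2),

$$|u-u^*-\eta(\nabla Q(u)-\nabla Q(u^*))|^2\le(1-\kappa^{-4})|u-u^*|^2.$$

Since $\Pi$ is nonexpansive, $r_i:=\|u_i-u^*\|_2$ satisfies $r_{i+1}\le(1-\kappa^{-4}/2)r_i+\eta\gamma$, with $r_0\le\kappa$. Therefore $r_i\le3\kappa\gamma$ for all $i\ge i_0:=\lceil2\kappa^4\ln(1/\gamma)\rceil$.

Set $G(x):=u_{i_0+1}$. This circuit has the stated size and depth. Write $u=u_{i_0}$, $u^+=u_{i_0+1}$ and $w=\Gamma_{i_0}(x,u)$. The variational inequality of the projection gives

$$\eta\langle w,u^+-u^*\rangle\le\langle u-u^+,u^+-u^*\rangle\le\tfrac14|u-u^*|^2.$$

Combining this with (A.2) and (2),

$$A_J(x,u^+)\le\frac{\kappa^3}4|u-u^*|^2+\big(\kappa|u-u^*|+|w-\nabla Q(u)|\big)|u^+-u^*|+\frac\kappa2|u^+-u^*|^2.$$

By the Cauchy–Schwarz inequality, the expectation is at most $(\frac94\kappa^5+\frac{27}2\kappa^3+3\kappa)\gamma^2\le\kappa^8\gamma^2$.

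(iii) Apply (i) with $\delta=\kappa^{-9}\sqrt\alpha$, and then (ii) with $\gamma=\kappa^{-4}\sqrt\alpha$. ∎

### Proof of Theorem 3.3

*Step 1: a hierarchy of rules.* For $l=0,\dots,2k$, rule $l$ acts at the state $x$ as follows. It computes $u=G_{\min\{l,k\}}(x)$. It then evaluates a $2^{-l/2}$-accurate data circuit at $(x,u)$, obtaining a cost $h_l\in[0,1]$ and a parameter $\theta_l\in\Theta$. The next state is $\Psi(x,\theta_l,\xi)$. One step has size at most $cM2^{lp/2}$ and depth at most $ckR$.

At a common state, rules $l$ and $l-1$ can be drawn jointly so that

$$\|h_l-h_{l-1}\|_2\le\kappa^42^{-l/2},\qquad\|\theta_l-\theta_{l-1}\|_2\le\kappa^42^{-l/2}.\tag{A.3}$$

For $l\le k$, draw them independently. By (A.2), $\|G_l(x)-g^\circ(x)\|_2\le\kappa2^{-l/2}$. Thus $h_l$ and $\theta_l$ are within $(1+\kappa^2)2^{-l/2}$ of $h(x,g^\circ(x))$ and $F(x,g^\circ(x))$. Now (A.3) follows from $(1+\sqrt2)(1+\kappa^2)\le\kappa^4$. For $l>k$, use the same copy of $G_k$ in both rules, so that only the two data errors remain.

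*Step 2: the bias.* Define

$$Y_{l,0}:=0,\qquad Y_{l,j+1}(x):=\mathbb E\{h_l+\beta PY_{l,j}(x,\theta_l)\}.$$

Summing the discounted costs along $j$ simulated steps of rule $l$ gives a random circuit $\hat Y_{l,j}$, with values in $[0,\kappa]$ and mean $Y_{l,j}$.

By (A.1) and the gap of $G_k$,

$$\|Y_{2k,j+1}-J^\circ\|_\infty\le\beta\|Y_{2k,j}-J^\circ\|_\infty+(2+\kappa^2)2^{-k}.$$

Let $H:=\lceil\kappa k\rceil$, so that $\beta^H\le2^{-k}$. Then

$$\|Y_{2k,H}-J^\circ\|_\infty\le(3\kappa+\kappa^3)2^{-k}\le\kappa^42^{-k}.\tag{A.4}$$

*Step 3: differences between levels.* Subtracting the recursions for $l$ and $l-1$ and iterating gives

$$Y_{l,H}(x)-Y_{l-1,H}(x)=\mathbb E\sum_{t=0}^{H-1}\beta^te_{l,H-1-t}(x_t).\tag{A.5}$$

Here $x_0=x$, the trajectory follows rule $l$, and

$$e_{l,j}(x):=\mathbb E\big\{h_l-h_{l-1}+\beta\big(PY_{l-1,j}(x,\theta_l)-PY_{l-1,j}(x,\theta_{l-1})\big)\big\}.$$

To estimate $e_{l,j}(x)$, draw the two rules as in (A.3) and draw $\tau$ uniformly in $[0,1]$. Put $\theta^\tau=\theta_{l-1}+\tau(\theta_l-\theta_{l-1})$. With the same $\xi$ in both places, set

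$$\hat e_{l,j}(x):=h_l-h_{l-1}+\beta\,\hat Y_{l-1,j}(\Psi(x,\theta^\tau,\xi))\,\langle s(x,\theta^\tau,\xi),\theta_l-\theta_{l-1}\rangle.$$

By (3) and integration along the segment in $\Theta$, its mean is $e_{l,j}(x)$. By (A.3) and the score bound,

$$\|\hat e_{l,j}(x)\|_2\le(\kappa^4+\kappa^6)2^{-l/2}\le\kappa^72^{-l/2}.$$

Simulate one trajectory of rule $l$ and put $\Delta_l(x):=\sum_{t<H}\beta^t\hat e_{l,H-1-t}(x_t)$. Its mean is (A.5), and $\|\Delta_l(x)\|_2\le\kappa^82^{-l/2}$. Its size is at most $cH^2M2^{lp/2}$ and its depth at most $cHkR$.

*Step 4: random selection of levels.* Let $B_l$ be independent Bernoulli variables with means $2^{-l}$, and define

$$V:=\hat Y_{0,H}+\sum_{l=1}^{2k}2^lB_l\Delta_l.$$

The subcircuit $\Delta_l$ is included only when $B_l=1$. The means telescope to $Y_{2k,H}$, so (A.4) bounds the bias. Moreover,

$$\|V(x)\|_2\le\kappa+\sum_{l=1}^{2k}2^{l/2}\|\Delta_l(x)\|_2\le\kappa+2k\kappa^8\le\kappa^{10}k.$$

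Finally,

$$\operatorname{size}V\le cH^2M\sum_{l=0}^{2k}2^{l(p/2-1)}\le\kappa^ck^3M2^{k(p-2)},$$

and $\operatorname{depth}V\le cHkR$. ∎

### Proof of Proposition 4.1

Take $\Theta=\mathbb R^d$, $F=f_0(x)+Bu$ and $\Psi=\operatorname{clip}(\theta+\xi)$. The density of $\xi$ is $C^3$ with compact support, so $P\varphi$ can be differentiated twice under the integral sign. This gives (3) with $s_i=-\rho'(\xi_i)/\rho(\xi_i)$.

The $s_i$ are independent and centered. Both $I_1:=\int\rho'^2/\rho$ and $I_2:=\int\rho''^2/\rho$ are finite. Hence $\|\langle w,s\rangle\|_2^2=I_1|w|^2$, and

$$|w^\top\nabla^2P\varphi\,w|\le\|\varphi\|_\infty\Big\|\sum_iw_i^2\frac{\rho''}{\rho}(\xi_i)+\sum_{i\ne j}w_iw_js_is_j\Big\|_2\le(\sqrt{I_2}+\sqrt2I_1)\|\varphi\|_\infty|w|^2.$$

Let $c_0:=\max\{1,\sqrt{I_1},\sqrt{I_2}+\sqrt2I_1\}$. Then Assumption 3.1(iii) holds. Items (i), (ii) and (iv) follow directly from (4).

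For $0\le J\le(1-\beta)^{-1}$, the Hessian of $Q_J$ in $u$ is $I+\beta B^\top\nabla^2PJ\,B$, of norm at most $\kappa$. In case (a) it is at least $I/2$, so every such continuous $J$ is regular.

In case (b), clipping is inactive for $(x,u)\in X\times U$. If $J$ is convex, then $Q_J$ is jointly convex and 1-strongly convex in $u$, and $TJ$ is convex. Thus all $J_t$, and their limit $J^\circ$, are convex and regular.

In both cases, $\nabla_uQ^\circ=u+\beta B^\top\nabla PJ^\circ(f_0(x)+Bu)$ is $\kappa(\Lambda_0+1)$-Lipschitz. ∎

### Proof of Theorem 5.1

Lemma B.1 gives a deterministic circuit whose uniform error for $\nabla_uQ^\circ$ is at most $10\kappa^{-9}\sqrt\varepsilon\le\kappa^{-5}\sqrt\varepsilon$. The proof of Theorem 3.2(ii) uses only regularity and Assumption 3.1(i). It yields a deterministic circuit $G:X\to U$, within the stated size and depth, with $A^\circ(x,G(x))\le\kappa^{-2}\varepsilon$ for all $x$.

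Let $\bar u$ be an interior point of $U$. For $\tau\in(0,1)$, the values of $(1-\tau)G+\tau\bar u$ stay at a positive distance from the boundary of $U$. Choose $\tau$ small, and then approximate this circuit closely enough by Lemma B.2. The resulting network $\tilde g$ is admissible. By uniform continuity of $A^\circ$, we can ensure $A^\circ(x,\tilde g(x))\le2\kappa^{-2}\varepsilon\le\varepsilon/\kappa$ on $X$. ∎

### Proof of Theorem 5.2

*Step 1: reaching a fixed accuracy.* We construct estimators $V_t$ of $J_t$ with values in $[0,(1-\beta)^{-1}]$ and bias $b_t\le\kappa^{-24}$. Start from $V_0=0$. Given $V_t$, use a $\kappa^{-28}$-accurate data circuit to define

$$W_t(x,u):=\tilde h(x,u)+\beta V_t(\Psi(x,\tilde F(x,u),\xi)).$$

Its values lie in the same interval. By (A.1), $|\mathbb EW_t-Q_{J_t}|\le\beta b_t+(1+\kappa^2)\kappa^{-28}$.

Under Assumption 3.2, Theorem 3.2(iii) applies to $J_t$ and $V_t$ with $v=\kappa^2$ and $\alpha=\kappa^{-28}$, because $b_t\le\kappa^{-23}$. With the resulting $G$, put $V_{t+1}(x):=W_t(x,G(x))$. Then $\operatorname{size}V_{t+1}\le\kappa^cm(\operatorname{size}V_t+S)$.

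Without Assumption 3.2, we use sparse sampling (Kearns et al., 2002). Take a $\kappa^{-33}$-net $\mathcal U\subset U$ with at most $\kappa^{36m}$ points. Since $|\nabla_uQ_{J_t}|\le\kappa+\kappa^3\le\kappa^4$, restricting the minimization to $\mathcal U$ costs at most $\kappa^{-29}$. Let $V_{t+1}(x)$ be the minimum over $u\in\mathcal U$ of averages of $N=\lceil\kappa^{60}|\mathcal U|\rceil$ copies of $W_t(x,u)$. The expected largest deviation of these averages from their means is at most $\kappa(|\mathcal U|/N)^{1/2}\le\kappa^{-29}$. In this case $\operatorname{size}V_{t+1}\le\kappa^{cm}(\operatorname{size}V_t+S)$.

In both cases the depth obeys the same recursion as the size, with $D$ in place of $S$. Also,

$$b_{t+1}\le\beta b_t+(2+\kappa^2)\kappa^{-28}\le(\beta+\kappa^{-1})\kappa^{-24}\le\kappa^{-24}.$$

For $t_0=\lceil25\ln\kappa/(1-\beta)\rceil$ we have $\|J_{t_0}-J^\circ\|_\infty\le\kappa^{-24}$. Hence $V_{t_0}$ is a $(\kappa^{-23},\kappa^2)$-estimator of $J^\circ$. Theorem 3.2(iii) now gives a random circuit with gap at most $\kappa^{-28}$ for $J^\circ$, size at most $KS$ and depth at most $KD$.

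*Step 2: doubling.* Put

$$a:=\lceil26\log\kappa\rceil,\qquad k_i:=a+2^i,\qquad i_*:=\lceil\log\ell\rceil,\qquad Z:=\kappa m\ell.$$

We claim that there is $c_1=c_1(p)$ with the following property. For $0\le i\le i_*$ and $0\le j\le k_i$, some $G_j$ has gap at most $2^{-j}$, size at most $M_i2^{jp/2}$ and depth at most $R_i$, where

$$M_i:=KSZ^{c_1i},\qquad R_i:=KDZ^{c_1i}.$$

For $i=0$, use the circuit of Step 1 for all $j$. This is possible because $2^{-(a+1)}\ge\kappa^{-28}$.

Suppose that the claim holds for some $i\le i_*$, and let $j\le k_{i+1}=2k_i-a$. Then $k:=\lceil(j+a)/2\rceil$ satisfies

$$1\le k\le k_i\le Z^c,\qquad\kappa^{13}2^{j/2}\le2^k\le\kappa^{14}2^{j/2}.$$

Theorem 3.3 therefore gives a $(b,v)$-estimator $V$ of $J^\circ$ with

$$b\le\kappa^{-9}2^{-j/2},\qquad v\le Z^c,\qquad\operatorname{size}V\le Z^cM_i2^{j(p/2-1)},\qquad\operatorname{depth}V\le Z^cR_i.\tag{A.6}$$

Theorem 3.2(iii), with $\alpha=2^{-j}$, gives $G_j$ of size at most $Z^cM_i2^{jp/2}$ and depth at most $Z^cR_i$. These constants $c$ do not depend on $i$ or $c_1$. Taking $c_1$ at least as large proves the claim.

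*Step 3: conclusion.* Let $j=\lceil\log(\kappa^{10}/\varepsilon)\rceil$. Then $j\le a+\ell\le k_{i_*+1}$, so (A.6) applies with $i=i_*$ and gives a bias at most $\kappa^{-14}\sqrt\varepsilon$.

Theorem 3.2(i), with $\delta=\kappa^{-14}\sqrt\varepsilon$, provides a $\kappa^{-9}\sqrt\varepsilon$-accurate $\Gamma$ for $\nabla_uQ^\circ$. Its size is at most $Z^cM_{i_*}\varepsilon^{-p/2}$ and its depth at most $Z^cR_{i_*}$.

Apply Theorem 5.1. Since $d+m\le2dm$, $\lambda\le Z^c\log(d\Lambda)$ and $i_*\le2\log\ell$, we obtain (5) and the bound on the number of layers. Both error estimates follow from Theorem 3.1. ∎

### Proof of Theorem 5.3

In this proof, $C$ may change from line to line and depends only on $\sigma,\beta,p$.

*The problems.* Let $k$ be the largest integer with $\varepsilon<\beta^22^{-2k/p}/12$, and put $N=2^k$. Then $\varepsilon^{-p/2}/C\le N\le\varepsilon^{-p/2}$. For $\omega:\{-1,1\}^k\to\{-1,1\}$, let $\varphi$ be $2^{-k/p}$ times the multilinear interpolant of $\omega$. On $[-1,1]^k$, the function $\varphi$ and its first partial derivatives are bounded by $2^{-k/p}$.

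The state is $(z,y)\in[-1,1]^k\times[-1,1]$, and $U=[-\frac12,\frac12]$. With $\zeta$ of density $\rho$, let

$$z_{t+1}=z_t,\qquad y_{t+1}=\operatorname{clip}(\varphi(z_t)u_t+\zeta_t),\qquad h=(1+y+u^2)/3.$$

Take $F=\varphi(z)u$ and $\Theta=\mathbb R$. Assumption 3.1(iii) holds as in Proposition 4.1. For $\delta\ge2^{-k/p}$, the data circuit replaces $\varphi$ by zero. For smaller $\delta$, it computes $\varphi$ exactly by expanding in one variable at a time. This takes size $c2^k\le c\delta^{-p}$ and depth $ck$.

The conditional mean of $y_{t+1}$ is $\varphi(z_t)u_t$. By induction, each $J_t$ with $t\ge1$ equals $y/3$ plus a function of $z$, and so does $J^\circ$. For these functions, the part of $Q_J$ depending on $u$ is $(u^2+\beta\varphi(z)u)/3$. For $J_0$ it is $u^2/3$. This proves (i), and shows that

$$g^\circ=-\beta\varphi/2,\qquad A^\circ=(u-g^\circ)^2/3.$$

*Exact data for $p=2$.* Write $\varphi(z)=\sum_Ia_I\prod_{i\in I}z_i$. Parseval's identity gives $\sum_I|a_I|\le2^{k/2}(\sum_Ia_I^2)^{1/2}=1$. Add to the disturbance an independent pair $(I,\varsigma)$, equal to $(I,\operatorname{sgn}a_I)$ with probability $|a_I|$, and with $\varsigma=0$ otherwise. Take $F=u$ and

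$$y_{t+1}=\varsigma\prod_{i\in I}z_i\;\operatorname{clip}(u_t+\zeta_t).$$

All data are now exact circuits of size $O(k)$. Conditioning on $(I,\varsigma)$ verifies Assumption 3.1(iii). The conditional mean of $y_{t+1}$ is unchanged, and hence so are $g^\circ$ and $A^\circ$.

*Counting.* By Theorem 3.1 and the choice of $k$, a network with loss at most $\varepsilon$ has sign $-\omega(z)$ at $(z,0)$ for every vertex $z$. Suppose that every $\omega$ admits such a network with $nL^2\le B$. These networks realize all $2^N$ sign patterns.

For a fixed graph with $n$ parameters, $L$ layers and a fixed piecewise polynomial activation, the VC dimension is $O(nL\log(2n)+nL^2)$ (Bartlett et al., 1998). By Sauer's lemma, each graph under consideration yields at most $(N+1)^{CB\log(2B)}$ patterns. There are at most $(B+k+2)^{CB}$ such graphs. Hence either $B\ge N$ or $N\le CB\log^2N$. This proves (ii) for at least one $\omega$. ∎

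## Appendix B. From random circuits to sigmoidal networks

The first lemma combines amplification and a union bound, as in Adleman (1978), with medians of shifted quantizers, a device used by Lu et al. (2021). It needs no Lipschitz bound on the random circuit.

**Lemma B.1.** *Let $\Omega\subset\mathbb R^r$ be compact and convex, containing a ball of radius $1/\Lambda$ and contained in the concentric ball of radius $\Lambda\ge2$. Let $\varphi:\Omega\to\mathbb R^m$ be $\Lambda$-Lipschitz, and let $\Gamma$ be $\gamma$-accurate for $\varphi$, with $\gamma\in(0,1]$. Put $\mu:=\log(2\Lambda r/\gamma)$. Then some deterministic circuit approximates $\varphi$ uniformly on $\Omega$ within $10\gamma$, with size at most $cr\mu^3\operatorname{size}\Gamma$ and depth at most $\operatorname{depth}\Gamma+c\mu^2$.*

**Proof.** Center the balls at the origin. Put

$$\vartheta=\frac{\gamma}{2\Lambda^2},\qquad\tau=\frac{\vartheta}{\Lambda\sqrt r},\qquad\nu=\frac1{64r}.$$

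For $y\in[0,\tau)^r$, define

$$w_y(z):=\frac{(1-\vartheta)z-y}{\tau},\qquad q_y(z):=y+\tau\lfloor w_y(z)\rfloor,$$

with the floor taken coordinatewise. Then $|q_y(z)-(1-\vartheta)z|\le\vartheta/\Lambda$. For $z\in\Omega$, it follows that $q_y(z)\in\Omega$, by convexity, and that $|q_y(z)-z|\le\gamma/\Lambda$.

There is a circuit $\tilde q_y$, of size $cr\mu$ and depth $c\mu$, that equals $q_y$ at $z\in\Omega$ whenever all coordinates of $w_y(z)$ are at distance at least $\nu$ from the integers. To build it, shift each coordinate by an integer into $[0,2^b)$, where $b\le c\mu$. For $j=b-1,\dots,0$, compute the binary digit $\min\{1,((w-2^j)/\nu)_+\}$ and subtract $2^j$ times this digit from $w$.

Take a $\nu\tau$-net $\mathcal N\subset\Omega$ with $\ln|\mathcal N|\le cr\mu$. Let $N$ be the least odd integer with $N\ge32\ln(4|\mathcal N|)$. Draw independent copies $\Gamma_1,\dots,\Gamma_N$ and independent uniform shifts $y_1,\dots,y_N$. Call $j$ *good* at $z\in\mathcal N$ if both of the following hold:

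- all coordinates of $w_{y_j}(z)$ are at distance at least $2\nu$ from the integers;
- the error of $\Gamma_j$ at $q_{y_j}(z)$ is at most $4\gamma$.

An index fails to be good with probability at most $4\nu r+1/16=1/8$. By Hoeffding's inequality, more than $N/4$ indices fail at a given $z$ with probability at most $e^{-N/32}$. Thus, with probability at least $3/4$, every point of $\mathcal N$ has at least $3N/4$ good indices. By Markov's inequality, the total size of the $\Gamma_j$ is at most $2N\operatorname{size}\Gamma$ with probability at least $1/2$. Fix a realization with both properties.

Let $z'\in\Omega$, and choose $z\in\mathcal N$ within $\nu\tau$ of it. If $j$ is good at $z$, then $\tilde q_{y_j}(z')=q_{y_j}(z')=q_{y_j}(z)$. Consequently $e_j:=\Gamma_j(\tilde q_{y_j}(z'))-\varphi(z')$ satisfies $|e_j|\le5\gamma$.

Output the coordinatewise median of the $N$ values, and let $e$ be its error. In each coordinate $i$, at least $N/2$ indices satisfy $|e_{j,i}|\ge|e_i|$, and at least $N/4$ of them are good. Therefore

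$$|e|^2\le\frac4N\sum_{j\text{ good}}|e_j|^2\le100\gamma^2.$$

Each median is computed by a sorting network with $O(N\log^2N)$ comparators and depth $O(\log^2N)$ (Batcher, 1968). The bounds on size and depth follow from $N\le cr\mu$ and $\operatorname{size}\Gamma\ge r+m$. ∎

The second lemma uses a familiar finite-difference construction; see, e.g., Lin et al. (2017).

**Lemma B.2.** *On any compact set, a circuit of size $n$ and depth $L$ is a uniform limit of $\sigma$-networks with at most $cn$ parameters and $c(L+1)$ layers.*

**Proof.** Choose $t_*$ such that $\sigma$ is $C^2$ near $t_*$ and $\sigma''(t_*)\ne0$. As $\tau\downarrow0$, uniformly on bounded sets,

$$\frac{\sigma(t_*+\tau a+\tau b)-\sigma(t_*+\tau a)-\sigma(t_*+\tau b)+\sigma(t_*)}{\tau^2\sigma''(t_*)}\to ab,\qquad a\,\sigma(a/\tau)\to a_+.$$

An affine gate is the product of an affine function with 1. Thus every gate is a locally uniform limit of networks with a bounded number of units. Absorb the affine outputs of these networks into the gates that follow them. Each original edge then gives rise to a bounded number of weights. Since all gates are continuous, induction along the graph gives uniform convergence on the compact set. ∎
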